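\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{\bf THE LEAST POSSIBLE NUMBER OF LOST MESSAGES ON A NOISY LINK WITH A FINITE BUFFER NEAR CRITICAL LOAD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Messages of bounded random length and uniformly random content arrive in a Poisson stream at a transmitter with $N$ bits of memory. They are sent over a finite memoryless channel of capacity $C$ and dispersion $V>0$. Any rule for storing, discarding and adding redundancy is allowed. We study the least possible loss as $N\to\infty$ with the input rate $R$ near $C$. If $R=C$ and there is no feedback, the least number of lost messages per channel use is asymptotic to $V\ln2/(2N)$, whatever the variance $\sigma^2$ of the input. With feedback it is asymptotic to $(\sigma^2+V)/(2N\log_2N)$. Without feedback, the range $C-R\sim\gamma\ln N/N$ splits into three regimes. We find the exact asymptotics in the first and the exact power of $N$ in the other two. With feedback we find the exact asymptotics whenever $N(C-R)$ has a finite limit.
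\end{abstract}

\section{Introduction}

{\bf 1.1. Review of the literature and general description of the system.}
Redundancy protects a message against noise, but it also raises the load, and so makes the buffer overflow more often. This conflict was studied for particular redundancy rules by Cidon {\it et al} [4], Altman and Jean-Marie [3] and Ait-Hellal {\it et al} [2]. Abramov [1] analyzed it for large buffers. He observed that one is led to add redundancy until the load is nearly critical, and he obtained asymptotic formulas for that case. Whitt [17] treats heavy-traffic loss formulas for more general queues.

In [1] each message is protected separately, and the effect of redundancy on the corruption probability is a parameter of the model. This leaves open how small the loss can be made by {\it any} use of the buffer and of redundancy. We answer that question near the critical load.

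The closest results in coding theory are the following. Viterbi [16] and Forney [5] obtained error exponents of convolutional and trellis codes in terms of the encoder memory, at a fixed rate below capacity. Lun {\it et al} [9] analyzed finite-memory linear coding of packet streams, and Hamidi-Sepehr {\it et al} [6] analyzed queues served by block codes. Sahai [14] used queueing arguments to study delay exponents with feedback. The dispersion $V$ comes from the theory of block codes near capacity (Strassen [15], Polyanskiy {\it et al} [12]), where a block fails as soon as one bit is wrong. A converse for the {\it fraction} of wrong bits is harder, since a code might fail only slightly when the noise is a little stronger than usual. Kochman {\it et al} [8] and Roozbehani and Polyanskiy [13] prove bounds against such behavior for block codes on the binary symmetric and erasure channels. To our knowledge, the least loss for a given memory near capacity has not been determined in this literature.

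\medskip
{\bf 1.2. Formulation of the model.}
We write $\log$ for $\log_2$, and measure information in bits.

Time is slotted. The numbers of messages arriving in different slots are independent and Poisson with mean $\lambda$. Message lengths are independent copies of a variable $\nu$ with a fixed distribution on $\{1,\dots,\bar\nu\}$. The bits of all messages are independent and fair. Let $A_t$ be the number of bits arriving in slot $t$, and put $R=\E A_t=\lambda\E\nu$. The {\it pattern} $\mathcal A$ consists of the arrival slots and lengths of all messages.

In each slot one letter is sent through a fixed memoryless channel $W(y|x)$ with finite alphabets $\mathcal X,\mathcal Y$ and capacity $C$. Without loss of generality, the rows of $W$ are distinct and every output can occur. Let $q>0$ be the capacity-achieving output distribution, and put
\[
\iota(x,y)=\log\frac{W(y|x)}{q(y)}.
\]
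Let $c(x)$ and $v(x)$ be the mean and variance of $\iota(x,Y)$ for $Y\sim W(\cdot|x)$. Recall that $c(x)\le C$, with equality on the support of every capacity-achieving input distribution. Put $v(P)=\sum_xP(x)v(x)$. The {\it dispersion} $V$ is the minimum of $v(P)$ over capacity-achieving $P$, and $P^*$ denotes a minimizer. {\it We assume throughout that $V>0$.} For example, a channel with bit error probability $p\in(0,1/2)$ has $V=p(1-p)\log^2\frac{1-p}p$.

The rate $\lambda$ depends on $N$, and $\delta=C-R\to0$. Thus the load $\varrho=R/C$ tends to 1, and
\[
\operatorname{Var}A_t\to\sigma^2=C\,\E\nu^2/\E\nu .
\]

A {\it system} consists of a session length $T$, a transmitter and a receiver, all chosen freely. The transmitter has a state $S_t$ with at most $2^N$ values, and $S_0$ is fixed. The letter $X_t$ and the new state $S_t$ are arbitrary functions of $t$, $S_{t-1}$ and the messages arriving in slot $t$. In a system {\it with feedback}, $S_t$ may also depend on the output $Y_t$. The receiver sees $Y_1,\dots,Y_T$ and is not told the pattern. It outputs 0, 1 or an erasure for each position in the session's stream of message bits.

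A message is {\it lost} if any of its bits is erased or wrong. We treat two ways of counting losses, and attach a constant $\mu_N$ to each.
\begin{itemize}
\item[(a)] Every lost message costs 1, as in [1]. Here $\mu_N=\log N$.
\item[(b)] Unannounced errors are penalized. A lost message costs $\ln^2N$ if one of its bits is wrong, and 1 otherwise. In this case we assume that $\nu$ is constant, and $\mu_N=\nu$.
\end{itemize}
The meaning of $\mu_N$ is the number of bits that can be saved per unit of cost.

Let $\chi$ be the expected cost of a session divided by $T$. Let $\Pi_N$ be the infimum of $\chi/\lambda$ over systems without feedback, and $\Pi_N^{\rm fb}$ the infimum over systems with feedback. Under (a) these are the least possible loss probabilities.

\medskip
{\bf 1.3. The approach and methodology.}
The link is compared with a queue which receives $A_t$ bits and serves $\iota(X_t,Y_t)$ bits in slot $t$. With feedback the transmitter observes this queue and can discard data just in time. Without feedback it must discard in advance.

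The main difficulty is to prove that this precaution is unavoidable for every transmitter. This is done by Lemma 2.3, applied to intervals of order $N^2/\ln N$ slots. Its proof uses the change of channel from sphere-packing converses [7], and differentiates a conditional entropy along a family of channels, as in the generalized area theorem [10]. The upper bounds combine the random trellis codes of [5, 16] with an admission rule and with the covering property of Hamming codes.

\medskip
{\bf 1.4. What are the main results?}
The following hold under the assumptions of Section 1.2, for both (a) and (b). If $N\delta/\ln N\to\gamma\in\mathbb R$, then (Theorems 5.1 and 5.2)
\[
\lambda\Pi_N\sim\Big(\frac V2-\gamma\Big)\frac{\ln N}{\mu_NN}\quad\text{if }\gamma<\frac V2,
\qquad
\Pi_N=N^{-a(\gamma)+o(1)}\quad\text{if }\gamma\ge\frac V2,
\]
where
\[
a(\gamma)=\begin{cases}
1+(\sqrt{2\gamma}-\sqrt V)^2/\sigma^2,& V/2\le\gamma\le(\sigma^2+V)^2/(2V),\\[2pt]
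2\gamma/(\sigma^2+V),&\gamma\ge(\sigma^2+V)^2/(2V).
\end{cases}\tag{1.1}
\]
If $N\delta\to g\in\mathbb R$, then (Theorem 5.3)
\[
\lambda\Pi^{\rm fb}_N\sim\frac1{\mu_NN}\cdot\frac{g}{e^{2g/(\sigma^2+V)}-1},
\]
where the last fraction is $(\sigma^2+V)/2$ at $g=0$.

\medskip
{\bf 1.5. The organization of the paper.}
Section 2 contains auxiliary results. Section 3 proves lower bounds valid for all systems. Section 4 constructs systems that attain them. The asymptotic theorems are deduced in Section 5, and Section 6 discusses what they say about redundancy.

\section{Auxiliary results. Random walks and information inequalities}

A quantity is called {\it negligible} if it is $O(N^{-j})$ for every $j$. We put
\[
F=\lfloor N^{3/2}\rfloor,\qquad D=N^{4/5}.
\]
Slots are grouped into {\it frames} of length $F$. We write $A^f$ and $\iota^f$ for the sums of $A_t$ and $\iota_t=\iota(X_t,Y_t)$ over frame $f$.

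Given inputs $\zeta_f$ and a capacity $B$, define a finite queue and its overflow by
\[
Z_0=0,\quad U_f=Z_{f-1}+\zeta_f,\quad Z_f=\min\{B,U_f^+\},\quad O_f=(U_f-B)^+.\tag{2.1}
\]
The first lemma is standard.

\medskip
{\bf Lemma 2.1.} {\it Let $\xi=\xi^{(N)}$ have mean $-d<0$ with $d\to0$, variance tending to $v>0$, and a uniformly bounded exponential moment of $|\xi|$. For large $N$ there is $\theta\sim2d/v$ with $\E e^{\theta\xi}=1$, and the following hold.

(i) If $M^-,M^+$ are the suprema of two independent random walks with step $\xi$, then $\PP\{M^-+M^+>x\}\le(1+\theta x)e^{-\theta x}$ for $x\ge0$.

(ii) If the $\zeta_f$ are independent sums of $F$ steps, then $\sum_{f\le J}\E O_f\le JFd/(e^{\theta B}-1)$.}

\medskip
{\bf Proof.} The root is found by expanding $\ln\E e^{\theta\xi}$ at zero. The exponential martingale gives $\PP\{M^\pm>x\}\le e^{-\theta x}$, and (i) follows.

The function $\psi(z)=e^{\theta z}-\theta z$ is convex and least at zero. Hence $\psi(Z_f)\le\psi(U_f)-\psi'(B)O_f$. Also $\E\psi(U_f)-\E\psi(Z_{f-1})=\theta Fd$. Summation over $f$ gives (ii). $\square$

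\medskip
When $N\delta\to g$, we shall use the function $\varphi$ defined by $\varphi(0)=0$ and
\[
\varphi'(x)=\frac{e^{2gx/(\sigma^2+V)}-1}{g},
\]
with the limiting expression if $g=0$. It is convex, least at zero, and satisfies
\[
\tfrac12(\sigma^2+V)\varphi''-g\varphi'=1.\tag{2.2}
\]
Suppose that $\zeta$ differs by $O(\sqrt F)$ from a sum of $O(F)$ martingale differences with uniformly bounded conditional exponential moments. Then $\E(|\zeta|^3e^{K|\zeta|/N})=O(F^{3/2})$ for each fixed $K$. Taylor's formula gives, uniformly for bounded $x$,
\[
\E\varphi\Big(x+\frac\zeta N\Big)-\varphi(x)=\varphi'(x)\frac{\E\zeta}N+\varphi''(x)\frac{\E\zeta^2}{2N^2}+o\Big(\frac F{N^2}\Big).\tag{2.3}
\]

The next lemma is a form of Fano's inequality. Below, $h$ is the binary entropy.

\medskip
{\bf Lemma 2.2.} {\it There is $\mu_N'\sim\mu_N$ with the following property. For any joint distribution of a message $M$ of given length and the receiver's output $\widehat M$ for it,}
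\[
H(M|\widehat M)\le\mu_N'\,\E(\text{cost of the message})+\frac2{N\ln N}.
\]

{\bf Proof.} Let $p$ be the probability that some bit is wrong. Revealing whether this happened gives $H(M|\widehat M)\le h(p)+\bar\nu\,\PP\{\text{lost}\}$, where $\bar\nu=\nu$ in case (b). For every $x>0$ we have $h(p)\le p\log x+\log(1+1/x)$. Take $x=N\ln N$. In case (a) we obtain $\mu_N'=\log x+\bar\nu$. In case (b) we can take $\mu'_N=\nu$, since $\log x+\nu\le\nu\ln^2N$ for large $N$. $\square$

\medskip
The {\it type} of a word is the empirical distribution of its letters, and $\dist$ is the Hamming distance. The following lemma says that a small bit error rate forces the mutual information below capacity by a definite amount.

\medskip
{\bf Lemma 2.3.} {\it For every $\varepsilon\in(0,1)$ there is $L_0$ with the following property. Let $L_0\le L\le n/L_0$ and $k\le2Cn$. Let $M$ have any distribution on $\{0,1\}^k$, and let $X=x(M)\in\mathcal X^n$, where all the words $x(m)$ have the same type $P$. Let $Y$ be the output of $W$ on $X$. If some estimator satisfies $\E\dist(M,\widehat M(Y))\le ne^{-L}$, then}
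\[
I(M;Y)\le nC-(1-\varepsilon)\sqrt{2nVL}.
\]

{\bf Proof.} It suffices to obtain the factor $(1-\varepsilon)^2$. Put $v=v(P)$.

The set of $P$ with $v(P)\le(1-\varepsilon)V$ is compact and contains no capacity-achieving distribution. On this set $I(M;Y)\le nI(P,W)\le n(C-c_\varepsilon)$ for some $c_\varepsilon>0$. This is enough, because $\sqrt{2nVL}\le n\sqrt{2V/L_0}$. So assume $v>(1-\varepsilon)V$. We shall choose a small $\omega$, then a small $\alpha\le\omega$, and then $L_0$.

\smallskip
{\it Step 1: a worse channel.} Define
\[
W_u(y|x)=W(y|x)\exp\{-u\iota(x,y)-\psi_x(u)\},\qquad
0\le u\le u_1=\sqrt{\frac{2(1-\varepsilon)L}{nv}},
\]
where $\psi_x$ is the normalizing term. Note that $u_1$ is small when $L_0$ is large. A subscript $u$ means that $W_u$ replaces $W$.

Under $W_u(\cdot|x)$, the mean of $\iota$ is $-\psi_x'(u)=c(x)-uv(x)+O(u^2)$. The variable $\ln(W_u/W)$ has mean $u^2v(x)/2+O(u^3)$ and variance $O(u^2)$. Bounding the mutual information by the divergence from $q^n$, we get
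\[
I_u(M;Y)\le n\big(C-uv+O(u^2)\big).\tag{2.4}
\]

{\it Step 2: the estimator still works.} Given $M$, the natural logarithm of the likelihood ratio of $\PP_u$ to $\PP_0$ has mean at most $(1-3\varepsilon/4)L$ and variance $O(L)$ under $\PP_u$. By the inequalities of Chebyshev and Markov,
\[
\PP_u\{\dist(M,\widehat M)>\alpha n\}\le O\Big(\frac1{\varepsilon^2L}\Big)+e^{(1-\varepsilon/2)L}\,\frac{e^{-L}}\alpha\le\alpha
\]
for large $L_0$. Given $Y$, draw $M'$ independently from the posterior distribution of $M$ under $\PP_u$. The pairs $(M,Y)$ and $(M',Y)$ have the same law. Therefore
\[
\PP_u\{\dist(M,M')>2\alpha n\}\le2\alpha.\tag{2.5}
\]

{\it Step 3: the transmitted letters are almost determined.} Since the rows of $W$ are distinct, there is $z<1$ with $\sum_y\sqrt{W_u(y|x)W_u(y|x')}\le z$ for all $x\ne x'$ and all small $u$. Write $p_u$ for probability mass functions. Then
\[
\begin{aligned}
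\PP_u\{M=m,M'=m'\}&=\sum_y\frac{p_u(m,y)p_u(m',y)}{p_u(y)}
\le\sum_y\sqrt{p_u(m,y)p_u(m',y)}\\
&\le\frac{p(m)+p(m')}2\,z^{\dist(x(m),x(m'))}.
\end{aligned}
\]
A ball of radius $2\alpha n$ in $\{0,1\}^k$ has at most $(eC/\alpha)^{2\alpha n}$ points. With $X'=x(M')$, summation gives
\[
\PP_u\{\dist(M,M')\le2\alpha n,\ \dist(X,X')>\omega n\}\le\big[(eC/\alpha)^{2\alpha}z^\omega\big]^n .
\]
Choose $\alpha$ so that the bracket is less than 1. As $n\ge L_0^2$, the right side is at most $\omega$ for large $L_0$. Together with (2.5), this yields $\E_u\dist(X,X')\le4\omega n$. Fano's inequality and the concavity of $h$ now give
\[
\sum_{j=1}^nH_u(X_j|Y)\le n\big[h(4\omega)+4\omega\log|\mathcal X|\big].\tag{2.6}
\]

{\it Step 4: the mutual information barely changes.} Put $\eta_j=\partial_u\ln W_u(Y_j|X_j)$. Then $|\eta_j|\le2\max|\iota|$, the maximum being over pairs with $W>0$. Also $\E_u(\eta_j|M,Y_{-j})=0$, where $Y_{-j}$ omits the $j$th output. Posterior probabilities sum to 1, so their derivatives sum to 0, and
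\[
\frac{d}{du}H_u(M|Y)=-\sum_j\E_u\big[\eta_j\log p_u(M|Y)\big].
\]
We have $p_u(M|Y)=p_u(X_j|Y)\,p_u(M|X_j,Y_{-j})$. The last factor is a function of $(M,Y_{-j})$, so it contributes nothing to the $j$th term. Hence
\[
\Big|\frac d{du}I_u(M;Y)\Big|=\Big|\frac d{du}H_u(M|Y)\Big|\le2\max|\iota|\sum_jH_u(X_j|Y).
\]
Integrate over $[0,u_1]$, and use (2.4) and (2.6). For small $\omega$ and large $L_0$ we obtain $I_0(M;Y)\le nC-(1-\varepsilon)nu_1v$. Finally, $nu_1v\ge(1-\varepsilon)\sqrt{2nVL}$. $\square$

\section{Lower bounds for the number of lost messages}

In this section the receiver is given the pattern $\mathcal A$, which can only help it. Several sessions can then be joined into one without changing $\chi$. So we may assume that $T$ is a multiple of any prescribed number. In both lemmas $N$ may run through any infinite set.

\medskip
{\bf Lemma 3.1.} {\it Let $N\delta/\ln N\to\gamma\in\mathbb R$, and fix $\tau>0$ and $a>b\ge0$. Consider systems without feedback for which $\chi\le N^{-a+o(1)}$. There are numbers $p_N=N^{-b+o(1)}$, with $p_N\to1$ if $b=0$, such that}
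\[
\liminf\frac{\tau\mu_NN\chi}{p_N\ln N}\ge\sqrt{2\tau}\Big(\sigma\sqrt b+\sqrt{V(a-b)}\Big)-1-\gamma\tau.\tag{3.1}
\]

{\bf Proof.} Put $n=\lfloor\tau N^2/\ln N\rfloor$ and cut the session into intervals of $n$ slots. Choose an interval whose arrivals have expected cost at most $n\chi$. Let $M$ be the string of bits arriving in it, $k$ the length of $M$, and $X,Y$ the channel input and output in it. Let $\mathcal E$ be the event
\[
nR+\sigma\sqrt{2b\tau}\,N-N(\ln N)^{-1/4}\le k\le2Cn,
\]
and put $p_N=\PP(\mathcal E)$. If $b=0$, then $p_N\to1$ by Chebyshev's inequality. If $b>0$, we use Cram\'er's theorem [11, Ch.~VIII]. It implies that a standardized sum of $n$ independent identically distributed variables with an exponential moment exceeds $x$ with probability $e^{-(1+o(1))x^2/2}$, when $x\to\infty$ and $x=o(\sqrt n)$. Here $x\sim\sqrt{2b\ln N}$, so $p_N=N^{-b+o(1)}$.

From now on everything is conditional on $\mathcal E$. The expected cost of the interval is at most $n\chi/p_N$.

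Represent the channel noise by independent random maps $\mathcal X\to\mathcal Y$, one for each slot. Let $G_0$ consist of the pattern, the messages arriving outside the interval, and the noise outside the interval. Given $G_0$, the string $M$ is uniform. Let $G$ consist of $G_0$, the state at the end of the interval, and the type of $X$. Then
\[
H(M|G)\ge\E k-N-|\mathcal X|\log(n+1)\ge nR+\big(\sigma\sqrt{2b\tau}-1-o(1)\big)N.\tag{3.2}
\]
All channel outputs outside the interval are functions of $G$. The receiver's output is therefore a function of $(G,Y)$, and Lemma 2.2 gives
\[
H(M|G,Y)\le\mu_N'n\chi/p_N+o(N).\tag{3.3}
\]

Since there is no feedback, the noise inside the interval is independent of $(M,G)$. Given $G$, the word $X$ is a function of $M$ and has a fixed type. Replace erasures by zeros. The expected number of wrong bits in $M$ is then at most $\bar\nu n\chi/p_N\le nN^{b-a+o(1)}$.

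Fix $\varepsilon\in(0,1)$ and put $L=(1-\varepsilon)(a-b)\ln N$. By Markov's inequality, the value of $G$ satisfies the hypothesis of Lemma 2.3 with probability tending to 1. For the other values we use $I(M;Y)\le nC$. Thus
\[
I(M;Y|G)\le nC-\Big((1-\varepsilon)^{3/2}\sqrt{2\tau V(a-b)}-o(1)\Big)N.\tag{3.4}
\]
Substitute (3.2)--(3.4) into $H(M|G,Y)=H(M|G)-I(M;Y|G)$. Use $n\delta=(\gamma\tau+o(1))N$, divide by $N$, and let $\varepsilon\to0$. $\square$

\medskip
{\bf Lemma 3.2.} {\it If $N\delta\to g\in\mathbb R$, then $\liminf\mu_NN\chi\ge1/\varphi'(1)$ for all systems with feedback.}

\medskip
{\bf Proof.} Take $T=JF\ge N^3$. Let $M_f$ and $\mathbf Y_f$ be all message bits and all channel outputs up to the end of frame $f$. Put $\mathcal H=H(M_J|\mathbf Y_J,\mathcal A)$. By Lemma 2.2,
\[
\mathcal H\le\mu_N'T\chi+o(T/N).
\]
It is enough to prove $\mathcal H\ge(1-o(1))T/(N\varphi'(1))$, and we may assume $\mathcal H=O(T/N)$.

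\smallskip
{\it Step 1: a queue inside every transmitter.} In this proof, put
\[
Z_f=-\log p(S_{fF}|\mathbf Y_f,\mathcal A),\qquad
\Lambda_f=-\log p(M_f|S_{fF},\mathbf Y_f,\mathcal A).
\]
By causality these depend only on the first $f$ frames. There are at most $2^N$ states, so
\[
Z_f\ge0,\qquad\PP\{Z_f>N+y\}\le2^{-y}.\tag{3.5}
\]
Given $(S_{(f-1)F},\mathbf Y_{f-1},\mathcal A)$, the bits $M_{f-1}$ are independent of everything that happens in frame $f$. The chain rule therefore gives $r_f:=\Lambda_f-\Lambda_{f-1}\ge0$. Also $Z_f+\Lambda_f=-\log p(M_f|\mathbf Y_f,\mathcal A)$, whence
\[
\sum_f\E r_f\le\mathcal H.
\]

Let $d_f$ be the logarithm of the ratio of two probabilities of the outputs in frame $f$: their probability given $(\mathbf Y_{f-1},\mathcal A)$, and their probability under $q^F$. Bayes' formula gives
\[
Z_f=Z_{f-1}+A^f-\iota^f+d_f-r_f=U_f+e_f-r_f,
\]
where, with sums over frame $f$,
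\[
\begin{gathered}
U_f=Z_{f-1}+\Gamma_f-F\delta,\qquad
\Gamma_f=\sum_t\big[(A_t-R)-(\iota_t-c(X_t))\big],\\
e_f=d_f+\sum_t\big(C-c(X_t)\big).
\end{gathered}
\]
Taking expectations yields $\sum_f\E e_f=\mathcal H+T\delta=O(T/N)$. Since $\E2^{-d_f}\le1$, we have $\E e_f^-=O(1)$. Consequently
\[
\sum_f\E e_f^-=o(T/N),\qquad\sum_f\E e_f^+=O(T/N).\tag{3.6}
\]

{\it Step 2: the variance of the service.} Let $P_f$ be the type of the input in frame $f$. Both terms of $e_f$ have nonnegative means, so each mean is $O(F/N)$ on average over $f$.

By convexity, $\E d_f$ is at least the divergence of the law of the frame's outputs from $q^F$. Under $q^F$, a fixed deviation of the output type from $q$ has probability at most $2^{-c_0F}$, with $c_0>0$. By data processing, its actual probability is at most $(\E d_f+1)/(c_0F)$. By the martingale law of large numbers, the output type differs from $P_fW$ by $o(1)$ in probability.

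Thus, for a uniformly chosen frame, $P_fW\to q$ and $\sum_xP_f(x)c(x)\to C$ in probability. It follows that $I(P_f,W)\to C$ in probability, and compactness gives
\[
J^{-1}\sum_f\E\big(V-v(P_f)\big)^+\to0.\tag{3.7}
\]

{\it Step 3: the drift.} Given the first $f-1$ frames, $\Gamma_f$ has mean zero and variance $F[\operatorname{Var}A_t+\E(v(P_f)|\text{past})]$. Outside an event of negligible probability,
\[
Z_{f-1},Z_f\le N+D,\qquad|U_f-Z_{f-1}|\le D.
\]
The exceptional event contributes negligibly to the expectations of $\varphi$ below, by (3.5) and the exponential moments of $\Gamma_f$. From (2.2), (2.3) and (3.7),
\[
\sum_f\E\big[\varphi(U_f/N)-\varphi(Z_{f-1}/N)\big]\ge(1-o(1))T/N^2.\tag{3.8}
\]
Outside the exceptional event, $-D\le U_f\le N+2D$, and convexity gives
\[
\varphi\Big(\frac{U_f}N\Big)-\varphi\Big(\frac{Z_f}N\Big)\le\varphi'\Big(\frac{U_f}N\Big)\frac{r_f-e_f}N
\le\big(\varphi'(1)+o(1)\big)\frac{r_f+e_f^-}N+O\Big(\frac DN\Big)\frac{e_f^+}N.
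\]
Sum over $f$ and compare with (3.8). Since $\E\varphi(Z_J/N)=O(1)=o(T/N^2)$, relation (3.6) yields $\sum_f\E r_f\ge(1-o(1))T/(N\varphi'(1))$. $\square$

\section{Construction of a system and its characteristics}

Assume $\delta=O(\ln N/N)$. A session consists of $J=N^{k_0}$ frames and $N^2$ closing slots, where the fixed integer $k_0$ will be taken large. Put
\[
\Delta=\lceil2N/\ln N\rceil,\qquad N'=N-\lceil N/\sqrt{\ln N}\rceil.
\]
Call a session {\it regular} if, in every frame, all initial partial sums of $A_t-R$ and of $\iota_t-C$ are at most $D$ in absolute value. The transmitter works in four stages.

\medskip
{\bf Shedding.} Frame $f$ is shortened by $s_f\in\{0,s\}$ bits, where $s=O(F\ln N/N)$ and $s_f$ is decided at the start of the frame.

In case (b), $s$ is a multiple of $\nu$ and the first $s/\nu$ messages are erased.

In case (a), choose $r$ with $N/(2\ln N)<2^r\le N/\ln N$, and let $s$ be a multiple of $r$. Every word of length $m=2^r-1$ is within distance 1 of a word of the Hamming code, which has $m-r$ information bits. Replace each of the first $s/r$ blocks of $m$ bits by those information bits. These blocks occupy $o(F)$ bits, and each replacement spoils at most one message.

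In both cases the cost is at most $(1+o(1))s_f/\mu_N$.

\medskip
{\bf Admission.} The transmitter runs the recursion (2.1) with an integer $B\le N$ and $\zeta_f=A^f-c_f$. The integer $c_f$ is known before the last slot of the frame, and $c_f\ge FR-2D$ in a regular session. The last $O_f$ bits of the frame are erased. In a regular session $\zeta_f\le3D$, so $O_f\le3D$. For any consecutive frames, (2.1) gives
\[
\sum(A^f-O_f)\le B+\sum c_f.\tag{4.1}
\]

{\bf Smoothing.} In each slot $t$ a word $u_t$ is passed to the encoder. For $j<F$, the first $j$ words of a frame together carry its first $\lfloor(jR-\Delta)^+\rfloor$ bits after shedding. The last word consists of a header and all the remaining bits that are kept. The header has a fixed length $h_0=O(\ln N)$, which we take to be at least $1+\max|\iota|$. It records $A^f$, $O_f$, $s_f$ and the number of bits that arrived in earlier frames. Only values possible in a regular session are admissible.

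The admissible words for each slot form a fixed finite prefix-free set. Thus $\sum_u2^{-|u|}\le1$ in each slot.

In a regular session the schedule can be followed, since $4D+m+s\le\Delta$, and only $O(\Delta)$ bits wait at any time. If the schedule cannot be followed within this memory, the transmitter passes fixed admissible words until the last frame ends.

\medskip
{\bf Encoding.} The encoder has $2^{N'}$ states. Each triple (slot, state, admissible word) is an {\it edge}. Independently for all edges, assign a uniformly random next state and an independent letter with law $P^*$. The transmitter follows the edge given by $u_t$ and sends its letter. In the closing slots it erases all arrivals and sends the final encoder state, repeating each bit $N$ times by means of two distinct letters.

The encoder state, the waiting bits and counters of $O(\ln N)$ bits fit into $N$ bits of memory. We average over the random edges, so some fixed choice does at least as well. Under this average the pairs $(X_t,Y_t)$ in the frames are independent, have law $P^*\times W$, and are independent of the arrivals. This is also true with feedback, because the edge used in a slot is selected independently of that slot's labels. In particular, $\iota_t$ has mean $C$ and variance $V$.

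\medskip
{\bf Reception.} The receiver estimates the final state by maximum likelihood. Among the paths ending there, it selects one with the largest score $\sum_t(\iota(x_t,Y_t)-|u_t|)$. It restores each frame from the words of that frame alone, and places the bits as the header directs. Conflicts are resolved arbitrarily, and unclaimed positions are erased.

\medskip
For an interval $I$ of slots, let $K(I)$, $A(I)$ and $\iota(I)$ be the sums of $|u_t|$, $A_t$ and $\iota_t$ over $I$. Let $\mathcal B_f$ be the event that the session is regular and
\[
K(I)-\iota(I)>N'-\sqrt N
\]
for some interval $I\subset[1,JF]$ meeting frame $f$.

\medskip
{\bf Lemma 4.1.} {\it The system just described satisfies}
\[
\chi\le\frac1T\sum_f\Big[\frac{1+o(1)}{\mu_N}\E s_f+\E(O_f;\text{ regular})\Big]+O(\ln^2N)\max_f\PP(\mathcal B_f)+O(N^{1-k_0}).
\]

{\bf Proof.} By Chernoff's bound, a session is irregular with probability $O(Te^{-c_0N^{1/10}})$ for some $c_0>0$. The final state is misread with probability exponentially small in $N$. By the Cauchy--Schwarz inequality, these events contribute negligibly to $\chi$. The closing slots contribute $O(N^{1-k_0})$.

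A wrongly decoded frame affects $O(F)$ positions: its own, and those claimed by its header. It therefore costs $O(F\ln^2N)$. It remains to show that, in a regular session with the final state read correctly, a decoding error in frame $f$ outside $\mathcal B_f$ has negligible probability.

Such an error produces a {\it detour} on an interval $I$ meeting frame $f$. This is a piece of path that has the same end states as the true path on $I$, shares no edge with it, and has at least its score. Indeed, a detour with a smaller score could be replaced by the true piece.

Condition on the arrivals, the true path and the channel outputs. The labels of the unused edges retain their original distribution. Fix admissible words $u'$ on $I$, of total length $|u'|$. As long as their path avoids the true edges, its letters are independent with law $P^*$, and its last edge hits the required state with probability $2^{-N'}$. Since $\sum_xP^*(x)2^{\iota(x,y)}=1$, Markov's inequality bounds the probability that $u'$ gives a detour by
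\[
2^{-N'}\,2^{-|u'|+K(I)-\iota(I)}.
\]
The sum over $u'$ is at most $2^{K(I)-\iota(I)-N'}$. In a regular session outside $\mathcal B_f$, the sum over $I$ is at most $T^22^{-\sqrt N}$. $\square$

\medskip
In a regular session, for $t=(f-1)F+j$ with $0\le j<F$, the schedule gives
\[
K([1,t])=\sum_{i<f}(A^i-O_i-s_i+h_0)+jR+O(\Delta).\tag{4.2}
\]

{\bf Lemma 4.2.} {\it Let $N\delta/\ln N\to\gamma\in\mathbb R$. Fix $\alpha\ge0$, $\eta>0$, $\beta\in(0,1]$ and $\kappa\in[0,1]$ such that $\gamma+\alpha>(1-\kappa)\eta$ and $(1-\kappa)\beta<1$. Then
\[
\lambda\Pi_N\le(1+o(1))\frac{\alpha\ln N}{\mu_NN}+N^{-a_1+o(1)}+N^{-a_2+o(1)},
\]
where}
\[
a_1=1+\frac{2\beta\eta}{\sigma^2},\qquad
a_2=\frac{2\big(\gamma+\alpha-(1-\kappa)\eta\big)\big(1-(1-\kappa)\beta\big)}{V+\kappa^2\sigma^2}.
\]

{\bf Proof.} Take $k_0>a_1+1$, $B=\lfloor\beta N\rfloor$ and
\[
c_f=\bar c=\lceil F(R+\eta\ln N/N)\rceil.
\]
In every frame take $s_f=s\sim\alpha F\ln N/N$, with $s=0$ if $\alpha=0$. No feedback is used. Shedding gives the first term. Lemma 2.1(ii), with steps $A_t-\bar c/F$, gives the second.

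In a regular session, (4.1) and (4.2) give two bounds for every interval:
\[
\begin{aligned}
K(I)&\le A(I)+|I|(h_0-s)/F+O(\Delta),\\
K(I)&\le B+|I|(\bar c+h_0-s)/F+O(\Delta).
\end{aligned}
\]
Average them with weights $\kappa$ and $1-\kappa$. We obtain
\[
K(I)-\iota(I)\le(1-\kappa)B+\sum_{t\in I}\xi_t+O(\Delta),
\]
where
\[
\xi_t=\kappa A_t-\iota_t+\frac{(1-\kappa)\bar c+h_0-s}F.
\]
The $\xi_t$ are independent and identically distributed. Their mean is $-(\gamma+\alpha-(1-\kappa)\eta+o(1))\ln N/N$, and their variance tends to $V+\kappa^2\sigma^2$.

In a regular session, the sum of $\xi_t$ over any subinterval of a frame is $O(D)$. So if $I$ meets frame $f$, then $\sum_I\xi_t\le M^-+M^++O(D)$. Here $M^-$ and $M^+$ are the maxima of the walks run backward from the start of that frame and forward from its end. Therefore $\mathcal B_f$ implies
\[
M^-+M^+>\big(1-(1-\kappa)\beta-o(1)\big)N.
\]
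Lemma 2.1(i) gives $\PP(\mathcal B_f)\le N^{-a_2+o(1)}$, and Lemma 4.1 completes the proof. $\square$

\medskip
{\bf Lemma 4.3.} {\it If $N\delta\to g\in\mathbb R$, then $\limsup\mu_NN\lambda\Pi_N^{\rm fb}\le1/\varphi'(1)$.}

\medskip
{\bf Proof.} Fix $\varepsilon\in(0,1/4)$. Take $k_0=3$, $B=\lfloor(1-\varepsilon)N\rfloor$ and $s\sim F\ln N/N$. Put $s_f=s$ if $Z_{f-1}>(1-2\varepsilon)N$, and $s_f=0$ otherwise.

Let $\hat\iota^f$ be the sum of $\iota_t$ over the first $F-1$ slots of frame $f$. The transmitter finds it by counting the pairs $(X_t,Y_t)$. Put
\[
c_f=\lfloor\hat\iota^f\rfloor-2h_0+s_f.
\]
Then $c_f-s_f+h_0\le\iota^f$. By (4.1) and (4.2), in a regular session $K(I)-\iota(I)\le B+O(\Delta)$ for all $I$. Hence the events $\mathcal B_f$ are empty for large $N$.

Next we estimate the shedding. The variable $\zeta_f+s_f$ is independent of the earlier frames. Its mean is $-(g+o(1))F/N$, and its second moment is $(\sigma^2+V+o(1))F$. Also $s^2=o(F)$ and $\varphi(Z_f/N)\le\varphi(U_f/N)$. From (2.2) and (2.3),
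\[
\E\varphi(Z_f/N)-\E\varphi(Z_{f-1}/N)\le(1+o(1))\frac F{N^2}-\varphi'(1-2\varepsilon)\frac{\E s_f}N.
\]
Summation gives
\[
\frac1T\sum_f\E s_f\le\frac{1+o(1)}{N\varphi'(1-2\varepsilon)}.\tag{4.3}
\]

Finally we estimate the overflow. Put $B_0=(1-2\varepsilon)N+3D$. Let $\widehat Z_f,\widehat O_f$ be given by (2.1) with capacity $B-B_0$ and inputs $A^f-\iota^f+4h_0-s$. In a regular session, induction shows that $Z_f\le B_0+\widehat Z_f$ and $O_f\le\widehat O_f$. Indeed, if $s_f=0$ then $U_f\le B_0$, and if $s_f=s$ then $\zeta_f$ does not exceed the input of the second queue. Lemma 2.1(ii) now gives
\[
\frac1T\sum_f\E\widehat O_f\le N^{-1-2\varepsilon/(\sigma^2+V)+o(1)}.
\]
Insert this and (4.3) into Lemma 4.1, and let $\varepsilon\to0$. $\square$

\section{Asymptotic theorems for the loss probabilities}

The assumptions are those of Section 1.2. In particular $V>0$, and the message length is constant in case (b). Each theorem holds in both cases (a) and (b).

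\medskip
{\bf Theorem 5.1.} {\it If $N(C-R)/\ln N\to\gamma$ with $-\infty<\gamma<V/2$, then
\[
\lambda\Pi_N\sim\Big(\frac V2-\gamma\Big)\frac{\ln N}{\mu_NN}.
\]
In particular, at $\varrho=1$ the least loss probability in case (a) satisfies}
\[
\Pi_N\sim\frac{V\ln2}{2\lambda N}.
\]

{\bf Proof.} In Lemma 4.2 take $\kappa=0$ and any $\alpha>V/2-\gamma$. For small $\beta$ and $\eta$, both $a_1$ and $a_2$ exceed 1. Letting $\alpha$ decrease to $V/2-\gamma$ gives the upper bound.

Nearly optimal systems therefore have $\chi\le N^{-1+o(1)}$. Apply Lemma 3.1 with $a=1$, $b=0$ and $\tau=2/V$. The right side of (3.1) is $1-2\gamma/V$, which gives the lower bound. $\square$

\medskip
{\bf Theorem 5.2.} {\it If $N(C-R)/\ln N\to\gamma$ with $V/2\le\gamma<\infty$, then $\Pi_N=N^{-a(\gamma)+o(1)}$, where $a(\gamma)$ is given by (1.1).}

\medskip
{\bf Proof.} For $a\ge1$ define
\[
\Phi(a)=\max_{0\le b\le a-1}\Big(\sigma\sqrt b+\sqrt{V(a-b)}\Big)=
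\begin{cases}\sigma\sqrt{a-1}+\sqrt V,&a\le1+\sigma^2/V,\\
\sqrt{a(\sigma^2+V)},&a\ge1+\sigma^2/V.\end{cases}
\]
This function is strictly increasing, and $\Phi(a(\gamma))=\sqrt{2\gamma}$.

Suppose that for some $a>a(\gamma)$ there are systems with $\chi\le N^{-a}$ for infinitely many $N$. For $0\le b<a-1$, the left side of (3.1) is zero. Taking $\tau=1/\gamma$ gives $\sigma\sqrt b+\sqrt{V(a-b)}\le\sqrt{2\gamma}$. Hence $\Phi(a)\le\sqrt{2\gamma}$, a contradiction. This proves the lower bound.

For the upper bound we use Lemma 4.2. If $\gamma=V/2$, take $\kappa=0$, $\alpha=1$ and small $\beta,\eta$. If $\gamma>V/2$, take $\alpha=0$ and $\eta=\beta\gamma$, so that
\[
a_1=1+\frac{2\gamma\beta^2}{\sigma^2},\qquad a_2=\frac{2\gamma(1-\beta+\kappa\beta)^2}{V+\kappa^2\sigma^2}.
\]
For $\gamma\le(\sigma^2+V)^2/(2V)$ choose
\[
\beta=1-\sqrt{\frac V{2\gamma}},\qquad\kappa=\frac{\beta V}{(1-\beta)\sigma^2}\le1.
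\]
Then $a_2=2\gamma[(1-\beta)^2/V+\beta^2/\sigma^2]=a_1=a(\gamma)$. For larger $\gamma$ choose $\beta=\kappa=1$. Then $a_2=a(\gamma)<a_1$. $\square$

\medskip
{\bf Theorem 5.3.} {\it If $N(C-R)\to g\in\mathbb R$, then
\[
\lambda\Pi_N^{\rm fb}\sim\frac1{\mu_NN}\cdot\frac g{e^{2g/(\sigma^2+V)}-1},
\]
where the last fraction is $(\sigma^2+V)/2$ if $g=0$.}

\medskip
{\bf Proof.} The last fraction equals $1/\varphi'(1)$. Combine Lemmas 3.2 and 4.3. $\square$

\section{Adding redundancy}

Theorem 5.3 shows when the queueing formula of [1] describes the best possible system. Consider case (b) with $\varrho=1+\varepsilon$ and $\varepsilon N/\nu\to C_0>0$. Then $\sigma^2=C\nu$, and the theorem becomes
\[
\Pi_N^{\rm fb}\sim\varepsilon\,\frac{e^{2C_0/\varrho_2}}{e^{2C_0/\varrho_2}-1},\qquad\varrho_2=1+\frac V{C\nu}.
\]
This is relation (5.8) of [1] without its corruption term. With feedback, optimal redundancy makes the noisy link lose as much as an error-free queue whose service time has mean $\nu/C$ and variance $\nu V/C^3$.

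Without feedback that formula cannot be attained. At $\varrho=1$, in both cases (a) and (b),
\[
\frac{\Pi_N}{\Pi_N^{\rm fb}}\sim\frac V{\sigma^2+V}\,\ln N.
\]

The constructions also explain the three regimes. If $\gamma<V/2$, the transmitter sacrifices messages to make room for redundancy, even when $\varrho<1$. It reduces the rate to about $C-V\ln N/(2N)$, and the variance of the arrivals has no effect on the main term. In the second regime it removes only rare bursts of arrivals, before they can cause a decoding error. In the third regime the exponent is that of a single queue with variance $\sigma^2+V$.

Our theorems do not cover channels with memory, channels with $V=0$, or a load bounded away from 1. The factor $N^{o(1)}$ in Theorem 5.2 is not determined. The systems of Section 4 have sessions of length polynomial in $N$, but we make no claim about their computational cost. The fixed tables that define a transmitter are not counted as part of its memory.

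\section*{References}

[1] {\sc V.M.Abramov}, {\em Asymptotic behavior of the number of lost messages}. SIAM J. Appl. Math. 64 (2004) pp. 746--761; arXiv:math/0505596.

\smallskip
[2] {\sc O.Ait-Hellal, E.Altman, A.Jean-Marie and I.A.Kurkova}, {\em On loss probabilities in presence of redundant packets and several traffic sources}. Perform. Eval. 36--37 (1999) pp. 485--518.

\smallskip
[3] {\sc E.Altman and A.Jean-Marie}, {\em Loss probabilities for messages with redundant packets feeding a finite buffer}. IEEE J. Select. Areas Commun. 16 (1998) pp. 778--787.

\smallskip
[4] {\sc I.Cidon, A.Khamisy and M.Sidi}, {\em Analysis of packet loss processes in high-speed networks}. IEEE Trans. Inform. Theory 39 (1993) pp. 98--108.

\smallskip
[5] {\sc G.D.Forney}, {\em Convolutional codes II. Maximum-likelihood decoding}. Inform. Control 25 (1974) pp. 222--266.

\smallskip
[6] {\sc F.Hamidi-Sepehr, H.D.Pfister and J.-F.Chamberland}, {\em Delay-sensitive communication over fading channel: Queueing behavior and code parameter selection}. arXiv:1309.3307.

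\smallskip
[7] {\sc E.A.Haroutunian}, {\em Estimates of the error exponent for the semicontinuous memoryless channel}. Probl. Peredachi Inform. 4, No.~4 (1968) pp. 37--48. (In Russian.)

\smallskip
[8] {\sc Y.Kochman, O.Ordentlich and Y.Polyanskiy}, {\em A lower bound on the expected distortion of joint source-channel coding}. arXiv:1902.07979.

\smallskip
[9] {\sc D.S.Lun, P.Pakzad, C.Fragouli, M.M\'edard and R.Koetter}, {\em An analysis of finite-memory random linear coding on packet streams}. Proc. WiOpt, 2006.

\smallskip
[10] {\sc C.M\'easson, A.Montanari, T.Richardson and R.Urbanke}, {\em The generalized area theorem and some of its consequences}. IEEE Trans. Inform. Theory 55 (2009) pp. 4793--4821.

\smallskip
[11] {\sc V.V.Petrov}, {\em Sums of Independent Random Variables}. Springer, Berlin, 1975.

\smallskip
[12] {\sc Y.Polyanskiy, H.V.Poor and S.Verd\'u}, {\em Channel coding rate in the finite blocklength regime}. IEEE Trans. Inform. Theory 56 (2010) pp. 2307--2359.

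\smallskip
[13] {\sc H.Roozbehani and Y.Polyanskiy}, {\em Low density majority codes and the problem of graceful degradation}. arXiv:1911.12263.

\smallskip
[14] {\sc A.Sahai}, {\em Why do block length and delay behave differently if feedback is present?} IEEE Trans. Inform. Theory 54 (2008) pp. 1860--1886.

\smallskip
[15] {\sc V.Strassen}, {\em Asymptotische Absch\"atzungen in Shannons Informationstheorie}. Trans. Third Prague Conf. Inform. Theory (1962) pp. 689--723.

\smallskip
[16] {\sc A.J.Viterbi}, {\em Error bounds for convolutional codes and an asymptotically optimum decoding algorithm}. IEEE Trans. Inform. Theory 13 (1967) pp. 260--269.

\smallskip
[17] {\sc W.Whitt}, {\em Heavy-traffic limits for loss proportions in single-server queues}. Queueing Systems 46 (2004) pp. 507--536.

\end{document}
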